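# The Communication Cost of Fine-Tuned Personalization with Adversarial Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In fine-tuned personalized federated learning, each of $n$ clients minimizes an interpolation between its own loss and the average loss of the correct clients, while up to $f$ clients are adversarial. Allouah et al. (2024a) solve these problems with $n$ separate robust training runs. This exchanges about $n^2d$ numbers in dimension $d$, and they ask whether the cost can be reduced. We determine by how much.

Fix the condition number and a collaboration level in $(0,1)$, and let $d\ge\log_2 n$. Let the normalized error $\varepsilon$ lie between a constant multiple of $(f+1)/n$ and a small constant. Up to logarithmic factors, the optimal number of bits is $n^2d$ for deterministic protocols, $nd/\varepsilon$ for randomized protocols against a static adversary, and $(nd+f^2)/\varepsilon$ against an adaptive one. At the error floor $\varepsilon=\Theta(f/n)$, we also find the optimal randomized cost in every dimension $d\ge2$. The lower bounds allow arbitrary messages and unlimited interaction. The term $f^2$ comes from an online attack that makes the transcript of any protocol look as if the clients held different data.

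## 1 Introduction

Federated learning (FL) lets clients benefit from each other's data by exchanging messages instead of datasets. Two obstacles limit this benefit. Clients have different data, so one model may not suit them all. Some clients may also be adversarial, and heterogeneity makes them hard to recognize. With $f$ adversaries among $n$ clients, the resulting optimization error is proportional to $f/n$ and to the heterogeneity (Karimireddy et al., 2022; Allouah et al., 2023).

**Personalization.** Allouah et al. (2024a) address both obstacles by giving client $i$ the objective

$$\mathcal L_i^\lambda:=(1-\lambda)\mathcal L_i+\lambda\mathcal L_{\mathcal C},\qquad \mathcal L_{\mathcal C}:=\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\mathcal L_j. \tag{1}$$

Here $\mathcal C$ is the set of correct clients and $\lambda$ is the collaboration level. Their Lemma 1 shows that the error caused by the adversaries shrinks by a factor $\lambda^2$.

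**Communication.** The two endpoints are cheap. The case $\lambda=0$ needs no communication, and $\lambda=1$ needs $n$ gradients per iteration. For intermediate $\lambda$, the clients need information about $\mathcal L_{\mathcal C}$ at different points, and the algorithm of Allouah et al. exchanges $n^2$ gradients per iteration. They leave cheaper algorithms as an open problem. Since all the objectives share the term $\mathcal L_{\mathcal C}$, one might hope to share most of the work. We show that in high dimension this is impossible, although randomization can make each client's share cheaper.

### 1.1 Problem Setting

We keep the optimization assumptions of Allouah et al. (2024a). Let $f<n/2$, $|\mathcal C|\ge n-f$ and $\lambda\in(0,1]$. The parameter set $\Theta\subset\mathbb R^d$ is the centered ball of radius $RG/\mu$, where $R\ge2\sqrt n$.

**Assumption 1.** For $j\in\mathcal C$, the loss $\mathcal L_j$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\Theta$. We write $Q:=L/\mu$ and take $Q\ge3$.

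**Assumption 2.** On $\Theta$, we have $\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\|\nabla\mathcal L_j-\nabla\mathcal L_{\mathcal C}\|^2\le G^2$.

**Assumption 3.** At every collaboration level in $[0,1]$, the objective (1) of each $i\in\mathcal C$ is minimized in the interior of $\Theta$.

**Protocols.** Clients communicate through a public board, which models a trusted server that broadcasts what it receives. A protocol of *cost* $B$ has at most $B$ steps. At each step, fresh public randomness is revealed, the history so far designates a client, and that client writes one bit. The bit may depend arbitrarily on the history, the client's loss and its private random tape. So may the client's final output. The numerical parameters above are known to all, but $\mathcal C$ is not.

**Adversaries.** The adversary knows the losses, the tapes and the history, but not the future public randomness. A *static* adversary controls the clients outside $\mathcal C$. An *adaptive* adversary may also corrupt members of $\mathcal C$ during the run, provided it controls at most $f$ clients in total. It cannot erase what has been written.

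We keep $\mathcal C$ fixed in (1). Removing the clients corrupted during the run would change $\nabla\mathcal L_{\mathcal C}$ by only $O(G\sqrt{f/n})$, which is the order of the error floor.

**Definition 1.** A protocol is *$\varepsilon$-accurate* if the following holds for every instance, every adversary and every $i\in\mathcal C$. With probability at least $0.99$, client $i$ is either corrupted or outputs $\theta_i\in\Theta$ with

$$\mathcal L_i^\lambda(\theta_i)-\min_\Theta\mathcal L_i^\lambda\le\varepsilon\,\frac{\lambda^2G^2}{\mu}.$$

In these units, the limiting guarantee of Allouah et al. (2024a, Lemma 1) is $\varepsilon=5Q\kappa$, where $\kappa=\Theta(f/n)$ for the best aggregation rules. To treat both adversaries together, we set

$$D:=\begin{cases}d&\text{against a static adversary,}\\ d+f^2/n&\text{against an adaptive adversary.}\end{cases}$$

The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n,d,Q,R,1/\lambda$ and $1/\varepsilon$. The letters $c$ and $C$ denote positive absolute constants.

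### 1.2 Contributions

We prove matching upper and lower bounds on the cost of solving (1). For fixed $Q$, fixed $\lambda\in(0,1)$, $d\ge\log_2n$ and $CQ(f+1)/n\le\varepsilon\le c$, they read as follows.

| Protocol | Optimal cost | At $\varepsilon=\Theta(f/n)$ |
|---|---|---|
| Deterministic | $\tilde\Theta(n^2d)$ | $\tilde\Theta(n^2d)$ |
| Randomized, adaptive adversary | $\tilde\Theta\big((nd+f^2)/\varepsilon\big)$ | $\tilde\Theta(n^2d/f+nf)$ |
| Randomized, static adversary | $\tilde\Theta(nd/\varepsilon)$ | $\tilde\Theta(n^2d/f)$ |

Thus no deterministic protocol improves on the cost of the algorithm of Allouah et al. by more than logarithmic factors. A randomized protocol can match its error up to a constant while saving a factor of about $f$, and no more. Against an adaptive adversary, the best saving is about $\min\{f,nd/f\}$.

Our general bounds cover all $\lambda$ and $d$ through an *effective number of models*. The main tool for the adaptive lower bound is Lemma 1, an attack that applies to every interactive protocol. Appendix A explains which ingredients come from earlier work.

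### 1.3 Paper Outline

Section 2 studies the estimation of many means at once, which isolates the role of the adversary. Section 3 treats the interpolated objectives, and Section 4 lists what remains open. Related work is in Appendix A, standard inequalities are in Appendix B, and the proofs are in Appendix C.

## 2 Warm-up: Estimating Many Means with Adversaries

Suppose each $j\in\mathcal C$ holds $K$ vectors $v_{j1},\dots,v_{jK}\in\mathbb R^d$, such as its gradients at $K$ points. We want to estimate every average $\bar v_k:=\frac1{|\mathcal C|}\sum_{j\in\mathcal C}v_{jk}$.

**Proposition 1.** *Let $f\le n/20$, $K\le n$, $\sigma,\zeta>0$ and $\delta\in(0,1/2]$. There is a protocol of cost*

$$O\Big(\big(nd+KD\sigma^2/\zeta^2\big)\log(n/\delta)\Big)$$

*with the following property. If $\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\|v_{jk}\|^2\le\sigma^2$ for all $k$, then with probability at least $1-\delta$ it produces public estimates satisfying*

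$$\|\hat v_k-\bar v_k\|\le100\,\sigma\sqrt{f/n}+\zeta\qquad\text{for all }k.$$

### 2.1 On the Effect of Adaptivity

Against a static adversary, it suffices to consult small random groups of clients. An adaptive adversary can corrupt such groups once they are drawn. In that case, our protocol has every client describe all its vectors at once with a few random signs.

Could a more interactive protocol avoid the term $f^2/n$, for instance by cross-examining clients over many rounds? The adversary would then have to decide whom to corrupt before knowing the later questions. The next lemma shows that this hardly hinders it. A party's *input* $\omega_j$ consists of its data and its tape.

**Lemma 1.** *Fix any protocol, and let $H$ be its final history. Let $P=\bigotimes_jP_j$ and $P'=\bigotimes_jP_j'$ be two laws for the inputs, with bounded densities $\varphi_j=dP_j'/dP_j$. There is an adaptive attack on inputs drawn from $P'$ under which $H$ has exactly the law of an attack-free run under $P$. It corrupts party $j$ with probability at most*

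$$2\sqrt{\mathbb E_P\Big[\big(\mathbb E_P[\varphi_j(\omega_j)\mid H]-1\big)^2\Big]}.$$

*If $P_j'=P_j$, then the pair $(H,\omega_j)$ also has the same law in the two runs.*

### 2.2 Lower Bounds

Consider the following *sign game*. Each of $p$ *sources* holds $x_j=(x_{j1},\dots,x_{jK})$, with $x_{jk}\in\{\pm1\}^d$. There are also $K$ *targets*, which have no data but may take part in the protocol. Target $k$ estimates $\bar x_k:=\frac1p\sum_jx_{jk}$. A protocol has *error $\alpha$* if, for all data and each $k$, we have $\|\hat x_k-\bar x_k\|\le\alpha\sqrt d$ with probability at least $0.99$.

**Proposition 2.** *Let $p^{-1/2}\le\alpha\le1/48$, and consider a protocol of cost $B$ with error $\alpha$.*

1. *We have $B\ge Kd/(160\alpha^2)$.*
2. *If the protocol is deterministic, then $B\ge pKd/8$.*
3. *If it still has error $\alpha$ when up to $f'$ sources are corrupted adaptively, then $B\ge Kf'^2/(5000\,p\alpha^2)$.*

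**Interpretation.** The first two parts involve no adversary and follow known arguments. For the third, a short transcript says little about the sources' contributions to some mean $k$. By Lemma 1, the adversary can hide a shift of order $\alpha$ in that mean with about $\alpha\sqrt{pB/K}$ corruptions. The protocol must defend all $K$ means, whereas the adversary spends its whole budget on one.

## 3 Interpolated Objectives with Adversaries

How many means does problem (1) contain? The answer is the *effective number of models*

$$N:=\max\Big\{1,\ \nu^{\frac d{d+2}},\ \min\{f,\nu^{d/2}\}\Big\},\qquad\text{where }\nu:=n(1-\lambda)^2.$$

From now on we take $\mu=G=1$, so that $L=Q$. This loses no generality, since $\mathcal L_j(\theta)$ can be replaced by $\mu G^{-2}\mathcal L_j(G\theta/\mu)$.

### 3.1 Algorithm & Communication Cost

Our algorithm keeps the interpolated gradient step of Allouah et al. (2024a), but estimates $\nabla\mathcal L_{\mathcal C}$ at all iterates jointly. It first treats a coarse net of the iterates, then adds corrections along finer nets. The corrections are small, so they are cheap to estimate. The parameters are

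$$\tau=\sqrt{\tfrac{\varepsilon}{2Q}},\quad J=\big\lceil\log_2\tfrac4\tau\big\rceil,\quad h_\ell=\tfrac{2^{-\ell}}Q,\quad \zeta_0=\tfrac{\tau}{4(J+1)},\quad I=\lceil\log_2(2QR)\rceil,\quad T=\big\lceil Q\ln\tfrac R{\lambda\tau}\big\rceil.$$

**Algorithm 1 (Multilevel interpolated gradient descent).** Set $\theta_i^0=0$. For $t=0,\dots,T-1$:

1. Each client $i$ posts a point $u_i$ of a fixed minimal $h_J$-net of $\Theta$, with $\|u_i-\theta_i^t\|\le h_J$. For $0\le\ell\le J$, a fixed rule selects a maximal $h_\ell$-separated subset $Z_\ell$ of the posted points.
2. Set $g_0(z)=0$ for $z\in Z_0$. To *refine with* $(\sigma,\zeta)$, run Proposition 1 on the vectors $\nabla\mathcal L_j(z)-g_0(z)$, $z\in Z_0$, and add the estimates to $g_0$. Refine with $(\sqrt2r,r/4)$ for $r=2^I,2^{I-1},\dots,2$, and then with $(\sqrt2,\zeta_0)$.
3. For $\ell=1,\dots,J$, let $z'$ denote a point of $Z_{\ell-1}$ nearest to $z\in Z_\ell$. Run Proposition 1 with $(\sigma,\zeta)=(2^{1-\ell},\zeta_0)$ on the vectors $\nabla\mathcal L_j(z)-\nabla\mathcal L_j(z')$, $z\in Z_\ell$. Let $g_\ell(z)$ be $g_{\ell-1}(z')$ plus the estimate for $z$.
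4. Client $i$ takes $z\in Z_J$ nearest to $u_i$ and sets
$$\theta_i^{t+1}=\Pi_\Theta\Big(\theta_i^t-\tfrac1Q\big((1-\lambda)\nabla\mathcal L_i(\theta_i^t)+\lambda g_J(z)\big)\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $CQ(f+1)/n\le\varepsilon\le1$. Then Algorithm 1 yields an $\varepsilon$-accurate protocol of cost*

$$\tilde O\Big(Q^4\Big(\frac N\varepsilon+n\Big)D\Big).$$

*With probability at least $0.99$, all uncorrupted clients succeed simultaneously.*

### 3.2 Lower Bound & Effect of Collaboration

For the converse, we embed the sign game in (1). Each target's local loss pulls its minimizer into a separate region. In that region, the other clients' losses encode a separate set of sign vectors.

**Theorem 2.** *Let $1/n\le\varepsilon\le c$. Every protocol that is $\varepsilon$-accurate under Assumptions 1–3 has cost at least*

$$c\,\frac{ND}{\varepsilon}.$$

*If it is deterministic, its cost is also at least $c\,Nnd$.*

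**Corollary 1.** *Fix $\lambda\in(0,1)$ and $Q\ge3$, and let $CQ(f+1)/n\le\varepsilon\le c$. If $d\ge\log_2n$, the optimal costs are those in the table of Section 1.2. For every $d\ge2$, if $\varepsilon=\Theta(f/n)$, the optimal randomized cost is*

$$\tilde\Theta\Big(\Big(n+\frac{n^{2-\frac2{d+2}}}f\Big)D\Big).$$

**Interpretation.** The squared distances from the personalized minimizers to the global one sum to at most $\nu$. This budget allows about $\nu^{d/(d+2)}$ well-separated minimizers, and each must be paid for separately.

The term $\min\{f,\nu^{d/2}\}$ has a different origin. Assumption 2 allows one correct client to lie at distance about $\sqrt\nu$ from the rest. Each adversary can pose as that client, and the protocol must serve them all.

At a fixed accuracy, adversaries only increase the cost. The entry $n^2d/f$ in the table decreases with $f$ because the guarantee being matched becomes weaker.

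**Tightness of the bounds.** For fixed $Q$, Theorems 1 and 2 match up to logarithmic factors whenever $N=\Omega(\varepsilon n)$. Otherwise they differ by the additive term $\tilde O(nD)$.

**On computation.** Against a static adversary, Algorithm 1 evaluates $\tilde O(Q^4(N/\varepsilon+n))$ gradients. Conversely, any $\varepsilon$-accurate method that accesses the losses only through values and gradients needs $\Omega(N/\varepsilon)$ evaluations, even if communication is free (Appendix C.6). In this case, the number of gradient evaluations is therefore also near-optimal in the regimes of Corollary 1.

## 4 Conclusion & Future Work

In high dimension, the $n$ interpolated objectives are as expensive as $n$ unrelated mean estimation problems. The available saving comes from randomization, and an adaptive adversary limits it once $f$ exceeds $\sqrt{nd}$.

Several questions remain. We have not optimized the constants or the dependence on $Q$, and our matching bounds need $f/n$ to be below a small constant. The aggregation rule we use against adaptive adversaries takes exponential time. Our upper bounds count a broadcast once and treat public randomness as free. Finally, Theorem 2 is a worst-case statement about the objective (1). It does not rule out cheaper protocols for structured losses, or other objectives with similar generalization guarantees.

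## A Related Work

**Personalized federated learning.** Mansour et al. (2020) study loss interpolation without adversaries, and Allouah et al. (2024a) introduce the robust version considered here. Even et al. (2022) and Deng et al. (2023) give algorithms that train one weighted objective per client. Hanzely et al. (2020) prove lower bounds on rounds and oracle calls for a different objective, which couples the models by a quadratic penalty. Recent work on personalization with adversaries focuses on statistical error and convergence (Tian et al., 2026; Toso et al., 2026). We know of no earlier communication lower bound for (1) with $\lambda\in(0,1)$.

**Communication without adversaries.** Alistarh and Korhonen (2021) bound the number of bits needed to learn a single model. Part 1 of Proposition 2 is a version of known mean estimation bounds (Braverman et al., 2016), and we prove it by the Fisher information method of Barnes et al. (2020). Part 2 combines the standard rectangle argument with concentration of measure.

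**Communication with adversaries.** Allouah et al. (2024b) study client subsampling and Rammal et al. (2024) study compression, both for a single model.

Cheu et al. (2021) and Acharya et al. (2021) show that limited messages can amplify manipulation. The latter paper is the closest to Lemma 1. It couples two message distributions, but for non-interactive protocols in which the adversary sees all messages before acting. Haitner and Karidi-Heller (2020) attack many-turn protocols, with the aim of biasing one output bit. Lemma 1 reproduces the law of the whole transcript online, at a cost governed by what the transcript reveals about each party.

Our $f^2$ term resembles the lower bounds for Byzantine agreement (Dolev and Reischuk, 1985; Abraham et al., 2019). Those proofs isolate a party in a point-to-point network, which is impossible on a public board.

**Algorithmic ingredients.** Our upper bounds combine one-bit Gaussian measurements (Plan and Vershynin, 2013), resilient sets (Steinhardt et al., 2018), the median of means, and multilevel Monte Carlo for parametric integrals (Heinrich, 2001).

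## B Standard Inequalities

A random vector $\xi\in\mathbb R^d$ is *$v$-subgaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{v\|u\|^2/2}$ for all $u$. See Boucheron et al. (2013) for background on the first two facts.

**(F1)** If $\xi$ is $v$-subgaussian, then $\mathbb E\|\xi\|^2\le vd$ and $\Pr(\|\xi\|^2>4v(d+t))\le e^{-t}$. Moreover, $\|\mathbb E[\xi\mid A]\|^2\le2v\ln(1/\Pr(A))$ for every event $A$. After centering, a vector of independent signs is $1$-subgaussian, and so is a $1$-Lipschitz function of a standard Gaussian vector.

**(F2)** If $A\subseteq\{\pm1\}^M$ has uniform measure $e^{-a}$, the expected Hamming distance from a uniform point to $A$ is at most $\sqrt{Ma/2}$. This is McDiarmid's inequality applied to the event that the distance is zero.

**(F3)** (van Trees; Gill and Levit, 1995.) Let $\vartheta$ have density $w^{-1}\cos^2(\pi\vartheta/(2w))$ on $[-w,w]$. Consider an observation with finitely many values, whose probabilities are smooth and positive in $\vartheta$, and whose Fisher information is $\mathcal I(\vartheta)$. Every estimator of $\vartheta$ has mean squared error at least $1/(\mathbb E\,\mathcal I(\vartheta)+\pi^2/w^2)$.

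**(F4)** If $\mathcal L$ is $1$-strongly convex with $Q$-Lipschitz gradient on $\Theta$, then $\theta\mapsto\theta-\nabla\mathcal L(\theta)/Q$ is $(1-1/Q)$-Lipschitz on $\Theta$.

## C Proofs

### C.1 Proof of Lemma 1

For a partial history $H_t$, let $A_j$ be the set of inputs of party $j$ that are consistent with the bits it has written. In an attack-free run under $P$, the inputs are independent given $H_t$, with laws $P_j(\cdot\mid A_j)$. Define the following functions of the history:

$$M_{j,t}:=\frac{P_j'(A_j)}{P_j(A_j)}=\mathbb E_P[\varphi_j(\omega_j)\mid H_t],\qquad \overline M_{j,t}:=\max_{s\le t}M_{j,s}.$$

Under $P$, the process $M_{j,t}$ is a martingale started at $1$.

**The attack.** Suppose party $j$ is about to write, and drop the indices from $M$ and $\overline M$. For a bit $b$, let $A_j^b$, $M^b$ and $\overline M^b$ be the values after appending $b$. Put $q_b:=P_j(A_j^b)/P_j(A_j)$, and ignore bits with $q_b=0$.

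- If $j$ is uncorrupted and would write $b$, the adversary lets it do so with probability $\overline M/\overline M^b$, and corrupts it otherwise.
- If $j$ is corrupted, now or earlier, it writes $b$ with probability proportional to $q_b(1-M^b/\overline M^b)$.

**The invariant.** Let the *state* of a party be its input if it is uncorrupted, and a special symbol otherwise. We claim that the attacked run has the following properties at every time $t$. The history $H_t$ has its attack-free law under $P$, the states are independent given $H_t$, and for every measurable set $E$,

$$\Pr(j\text{ uncorrupted},\ \omega_j\in E\mid H_t)=\frac{P_j'(E\cap A_j)}{P_j(A_j)\,\overline M_{j,t}}. \tag{2}$$

This holds at $t=0$, and revealing fresh public randomness preserves it.

Now let $j$ write. By (2), the conditional probability that $j$ stays uncorrupted, writes $b$ and has $\omega_j\in E$ is

$$\frac{P_j'(E\cap A_j^b)}{P_j(A_j)\,\overline M}\cdot\frac{\overline M}{\overline M^b}=q_b\,\frac{P_j'(E\cap A_j^b)}{P_j(A_j^b)\,\overline M^b}. \tag{3}$$

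When $E$ is the whole space, this equals $q_bM^b/\overline M^b$. Hence $j$ is corrupted with conditional probability $\sum_bq_b(1-M^b/\overline M^b)$, which is exactly the normalizing constant in the second rule. It follows that $j$ is corrupted and writes $b$ with probability $q_b(1-M^b/\overline M^b)$.

In total, $b$ is written with probability $q_b$, as in the attack-free run. Dividing (3) by $q_b$ gives (2) for the new history. The new bit and the new state of $j$ depend only on the history, the old state of $j$ and fresh coins. So the states remain conditionally independent, and the laws of the other states are unchanged. This proves the claim.

**Conclusion.** We use (2), then $\overline M_{j,B}\ge1$ and $\mathbb E_PM_{j,B}=1$, and finally Doob's $L^2$ maximal inequality for the martingale $M_{j,t}-1$:

$$\Pr(j\text{ corrupted})=\mathbb E_P\Big[1-\frac{M_{j,B}}{\overline M_{j,B}}\Big]\le\mathbb E_P\big[\overline M_{j,B}-M_{j,B}\big]=\mathbb E_P\big[\overline M_{j,B}-1\big]\le2\sqrt{\mathbb E_P(M_{j,B}-1)^2}.$$

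If $P_j'=P_j$, then $\overline M_{j,t}=1$. By (2), party $j$ is never corrupted and $\omega_j$ has conditional law $P_j(\cdot\mid A_j)$, as in the attack-free run. ∎

### C.2 Proof of Proposition 1

**Encoding.** Fix $\rho>0$. Client $j$ forms $V_j=(v_{j1},\dots,v_{jK})$ and $m_j=\lfloor\|V_j\|^2/\rho^2\rfloor+1$. It appends one coordinate to obtain a vector $V_j^+$ of norm $\rho\sqrt{m_j}$.

Each encoding uses its own fresh public standard Gaussian vectors $\gamma_1,\gamma_2,\dots$. The client writes $m_j$ in unary, followed by the signs $b_r=\operatorname{sign}\langle\gamma_r,V_j^+\rangle$ for $r\le m_j$. This takes $O(m_j)$ bits. The message is decoded as

$$\rho\sqrt{\frac{\pi}{2m_j}}\ \sum_{r\le m_j}b_r\gamma_r,$$

and $y_{jk}$ denotes the $k$-th block of the result.

Let $u=V_j^+/\|V_j^+\|$. The vector $b_r\gamma_r$ has the law of $|\langle\gamma,u\rangle|u+\gamma^\perp$, where $\gamma^\perp$ is the part of a standard Gaussian $\gamma$ orthogonal to $u$. This is a $1$-Lipschitz function of $\gamma$ with mean $\sqrt{2/\pi}\,u$. By (F1), a correctly encoded message gives

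$$y_{jk}=v_{jk}+\xi_{jk},\qquad\xi_{jk}\text{ centered and }2\rho^2\text{-subgaussian}. \tag{4}$$

Put $\Lambda:=\ln(n/\delta)$.

**Static adversary.** Set $\Delta=(100\sigma\sqrt{f/n}+\zeta)/3$, $s=\lceil30\sigma^2/\Delta^2\rceil$ and $\rho^2=\sigma^2/d$. A *group* consists of $s$ clients drawn uniformly with replacement, each of which sends an encoding. The group is stopped, and its averages are set to zero, if it tries to send more than $10s(1+Kd)$ signs.

A group contains an adversary with probability at most $sf/n\le0.05+0.027<0.1$. Given that it contains none, its members are independent and uniform in $\mathcal C$. Then:

- Its expected number of signs is at most $s(1+Kd)$, so it is stopped with probability at most $0.1$.
- Without stopping, its average for block $k$ has mean squared error at most $3\sigma^2/s\le\Delta^2/10$. So this average is farther than $\Delta$ from $\bar v_k$ with probability at most $0.1$.

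Thus, for each $k$, a group avoids all three events with probability at least $0.7$, independently across groups. Use $O(\Lambda)$ groups. With probability at least $1-\delta$, for every $k$, more than half of the group averages are within $\Delta$ of $\bar v_k$.

Output a group average that is within $2\Delta$ of more than half of the group averages. One exists, and any such average is within $3\Delta$ of $\bar v_k$. The cost is $O(\Lambda sKd)=O(\Lambda Kd(1+\sigma^2/\zeta^2))$.

**Adaptive adversary.** Let $W=n+nK\sigma^2/\rho^2$, so that $\sum_{j\in\mathcal C}m_j\le W$. Every client sends an encoding, limited to $W/(f+1)$ signs. A client that needs more abstains, and its blocks are set to zero.

At most $f$ members of $\mathcal C$ need more, and the adversaries send at most $W$ signs in total. So the cost is $O(W)$. Moreover, some set $A^\star\subseteq\mathcal C$ of $n-2f$ clients sends correct encodings, no matter when the corruptions occur.

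For every $j\in\mathcal C$, let $\xi_{jk}$ be the noise in (4) that a correct encoding would have. These noises are independent across $j$. Apply (F1) to $\sum_{j\in\mathcal C}\xi_{jk}$ with $t=O(\Lambda)$. Apply it also to $\sum_{j\in U}\xi_{jk}$ with $t=O(f\Lambda)$, for each of the at most $(n+1)^{4f}$ sets $U\subseteq\mathcal C$ with $|U|\le4f$. With probability at least $1-\delta$, all these sums, for all $k$, have squared norm

$$O\big(\rho^2\Lambda(nd+f^2)\big)=O(\rho^2\Lambda nD).$$

For the same sets $U$, the Cauchy–Schwarz inequality gives $\|\sum_{j\in U}(v_{jk}-\bar v_k)\|\le\sigma\sqrt{4fn}$.

Fix $k$, and write $\bar y_S$ for the average of the decoded $k$-th blocks over a set $S$. Taking $U=\mathcal C\setminus S$ and using $n-4f\ge n/2$, we obtain

$$\|\bar y_S-\bar v_k\|\le\Delta:=4\sigma\sqrt{f/n}+C\rho\sqrt{\Lambda D/n}\qquad\text{for all }S\subseteq A^\star\text{ with }|S|\ge n-4f. \tag{5}$$

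The *selection rule* outputs $\bar y_A$ for a set $A$ of $n-2f$ clients that minimizes

$$\max\big\{\|\bar y_S-\bar y_A\|:\ S\subseteq A,\ |S|\ge n-4f\big\}.$$

By (5), this quantity is at most $2\Delta$ for $A^\star$, and hence for $A$. Taking $S=A\cap A^\star$ gives $\|\bar y_A-\bar v_k\|\le3\Delta$.

Finally, choose $\rho$ so that $3C\rho\sqrt{\Lambda D/n}=\zeta$. The error is at most $12\sigma\sqrt{f/n}+\zeta$, and $W=O(n+\Lambda KD\sigma^2/\zeta^2)$. ∎

### C.3 Proof of Proposition 2

Suppose the sources' data are determined by a vector $X$ of independent, possibly biased, signs. Then an attack-free run satisfies

$$\mathbb E\big\|\mathbb E[X\mid H]-\mathbb EX\big\|^2\le2B. \tag{6}$$

Indeed, once all random coins are fixed, $H$ takes at most $2^B$ values. By (F1), the left side is then at most twice the entropy of $H$. Jensen's inequality removes the conditioning on the coins.

**Part 1.** Let $w=20\alpha\le1/2$. Draw $\vartheta\in[-w,w]^{Kd}$ with independent coordinates from the density in (F3). Given $\vartheta$, draw the data $X_j$ independently, each with independent signs and mean $\vartheta$.

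Let $\tilde x_k$ be the projection of $\hat x_k$ on $[-w,w]^d$. When target $k$ succeeds, $\|\tilde x_k-\vartheta_k\|^2\le2\alpha^2d+2\|\bar X_k-\vartheta_k\|^2$. When it fails, this squared error is at most $4w^2d$. Since $1/p\le\alpha^2$, the mean squared error per coordinate is at most

$$4\alpha^2+0.04w^2=w^2/20.$$

Fix the coins so that this bound still holds on average over the $Kd$ coordinates.

Each value of $H$ now corresponds to a product set of data, so the $X_j$ are independent given $H$ and $\vartheta$. The score of $H$ for a coordinate $r$ is

$$\frac1{1-\vartheta_r^2}\sum_j\mathbb E_\vartheta[X_{jr}-\vartheta_r\mid H].$$

By conditional independence, the product of the summands $j\ne j'$ has expectation $\mathbb E_\vartheta[(X_{jr}-\vartheta_r)(X_{j'r}-\vartheta_r)]=0$. Hence (6) gives $\sum_r\mathcal I_r(\vartheta)\le\frac{16}9\cdot2B\le4B$.

Apply (F3) to each coordinate given the others, and average using the convexity of $t\mapsto1/t$. We get

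$$\frac{w^2}{20}\ge\frac1{4B/(Kd)+10/w^2}.$$

Therefore $B\ge2.5Kd/w^2=Kd/(160\alpha^2)$.

**Part 2.** Put $M=Kd$, and suppose $B<pM/8$. Some transcript is produced by a product set $A_1\times\dots\times A_p$ of uniform measure at least $2^{-B}$. If $A_j$ has measure $e^{-a_j}$, then $\frac1p\sum_ja_j\le M/8$.

For $u\in\{\pm1\}^M$, let $x_j(u)$ be a point of $A_j$ nearest to $u$ in Hamming distance. For uniform $u$, (F2) and concavity give

$$\mathbb E\big\langle u,\bar x(u)-\bar x(-u)\big\rangle\ge2M-\frac4p\sum_j\sqrt{Ma_j/2}\ge M.$$

So some $u$ and $k$ satisfy $\|\bar x_k(u)-\bar x_k(-u)\|\ge\sqrt d>2\alpha\sqrt d$. Target $k$ gives the same output on both sets of data, a contradiction.

**Part 3.** Restrict to data $x_{jk}=Y_{jk}\mathbf 1$ with $Y_{jk}\in\{\pm1\}$. Let $P$ make all the $Y_{jk}$ independent and uniform. By (6), some $k$ satisfies

$$\sum_j\mathbb E_P\big[\mathbb E_P[Y_{jk}\mid H]^2\big]\le2B/K.$$

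Let $w=24\alpha\le1/2$. Define $P'$ by the densities $\varphi_j=1+wY_{jk}$ for sources and $\varphi_j=1$ for targets. By Lemma 1 and the Cauchy–Schwarz inequality, the attack corrupts at most $2w\sqrt{2pB/K}$ sources in expectation. It corrupts no target.

Let $\mathcal E$ be the event $\langle\hat x_k,\mathbf 1\rangle/d>12\alpha$. By Chebyshev's inequality, $\frac1p\sum_jY_{jk}$ is within $10\alpha$ of its mean with probability at least $0.99$. That mean is $0$ under $P$ and $24\alpha$ under $P'$. We compare two runs.

- Under $P$ with no attack, $\Pr(\mathcal E)\le0.02$. By Lemma 1, the same holds under $P'$ with the full attack.
- Under $P'$, abandon the attack just before it would exceed $f'$ corruptions. This adversary is admissible, so $\Pr(\mathcal E)\ge0.98$.

The full and abandoned attacks coincide unless the full attack makes more than $f'$ corruptions. By Markov's inequality,

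$$0.96\,f'\le48\alpha\sqrt{2pB/K},$$

which rearranges to the claim. ∎

### C.4 Proof of Theorem 1

Choose $C$ so that $400\sqrt{f/n}\le\tau/4$. The algorithm calls Proposition 1 exactly $T(I+J+1)$ times. Give each call failure probability $0.01/(T(I+J+1))$. The vectors of a call are determined before its randomness is drawn. So, with probability at least $0.99$, every call whose hypothesis holds succeeds. We work on this event.

**Gradient error.** By Assumption 3, $\|\nabla\mathcal L_{\mathcal C}\|\le2QR\le2^I$ on $\Theta$. Suppose $g_0$ has error at most $r$ on $Z_0$, where $r\ge1$. By Assumption 2, the vectors in step 2 have mean squared norm at most $1+r^2\le2r^2$. Refining with $(\sqrt2r,r/4)$ therefore reduces the error to at most $r/2$. By induction, all calls in step 2 satisfy their hypothesis.

The calls in step 3 satisfy it too, because $\|z-z'\|\le h_{\ell-1}$ and $Qh_{\ell-1}=2^{1-\ell}$. Summing the errors over the levels gives, for $z\in Z_J$,

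$$\|g_J(z)-\nabla\mathcal L_{\mathcal C}(z)\|\le100(\sqrt2+2)\sqrt{f/n}+(J+1)\zeta_0\le\tau/2.$$

In step 4 we have $\|z-\theta_i^t\|\le2h_J\le\tau/(2Q)$. So each uncorrupted client uses an estimate within $\tau$ of $\nabla\mathcal L_{\mathcal C}(\theta_i^t)$.

**Optimization error.** For $i\in\mathcal C$, let $\tilde\theta_i^t$ be exact projected gradient descent on $\mathcal L_i^\lambda$, started at $0$ with step $1/Q$. By (F4), as long as $i$ is uncorrupted,

$$\|\theta_i^{t+1}-\tilde\theta_i^{t+1}\|\le(1-1/Q)\|\theta_i^t-\tilde\theta_i^t\|+\lambda\tau/Q.$$

Hence $\|\theta_i^t-\tilde\theta_i^t\|\le\lambda\tau$ for all $t$. Also, $\tilde\theta_i^T$ is within $e^{-T/Q}R\le\lambda\tau$ of the minimizer. The minimizer is interior, so the excess loss is at most $\frac Q2(2\lambda\tau)^2=\varepsilon\lambda^2$.

**Size of the nets.** Let $\bar\theta^t$ be the same exact descent on $\mathcal L_{\mathcal C}$, and let $S_t^2=\sum_{i\in\mathcal C}\|\tilde\theta_i^t-\bar\theta^t\|^2$. We have

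$$\nabla\mathcal L_i^\lambda-\nabla\mathcal L_{\mathcal C}=(1-\lambda)(\nabla\mathcal L_i-\nabla\mathcal L_{\mathcal C}).$$

By (F4), Assumption 2 at $\bar\theta^t$ and Minkowski's inequality, $S_{t+1}\le(1-1/Q)S_t+\sqrt\nu/Q$. Thus $S_t^2\le\nu$ for all $t$.

Fix a level, and write $h=h_\ell\le1$. If $h<8\tau$, then $|Z_\ell|h^2\le64n\tau^2$.

Otherwise, let $K$ be the number of points of $Z_\ell$ posted by uncorrupted clients. Each is within $2\tau\le h/4$ of the corresponding $\tilde\theta_i^t$, so these $K$ exact iterates are $h/2$-separated. At least $K/2$ of them lie within $\varrho=\sqrt{2\nu/K}$ of $\bar\theta^t$. If $K\ge3$, this ball contains two of them, so $\varrho\ge h/4$. Comparing volumes then gives

$$\frac K2\le\Big(1+\frac{4\varrho}h\Big)^d\le\Big(\frac{128\,\nu}{Kh^2}\Big)^{d/2},\qquad\text{so}\qquad K\le256\Big(\frac\nu{h^2}\Big)^{\frac d{d+2}}.$$

Thus $Kh^2\le256N$, which also holds when $K\le2$. The adversaries add at most $f\le n\tau^2$ points. In all cases,

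$$|Z_\ell|\,h_\ell^2=O(N+n\tau^2). \tag{7}$$

**Cost.** In each iteration, posting the points takes $\tilde O(nd)$ bits, and the first $I$ refinements take $\tilde O(nD)$ bits. Every other call, at level $\ell$, has $\sigma\le2Qh_\ell$ and $\zeta=\zeta_0$. By (7), it takes $\tilde O(Q^2(N/\tau^2+n)D)$ bits.

Since $\tau^2=\varepsilon/(2Q)$ and $T=\tilde O(Q)$, the total is as stated. Halting the protocol when it reaches this budget makes the cost bound hold on every run. ∎

### C.5 Proof of Theorem 2

We reduce from the sign game with $K\le n/2$ targets and $p=n-K$ sources.

**The losses.** By a volume argument, the centered ball of radius $K^{1/d}/4$ contains $K$ points $z_1,\dots,z_K$ at mutual distance at least $1/4$.

Let $\phi$ be a smooth radial function with a fixed profile. It equals $1$ on the ball of radius $1/16$ and vanishes outside the ball of radius $1/8$. For $x\in[-1,1]^{Kd}$, define

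$$\psi_x(\theta)=\frac\beta{\sqrt d}\sum_{k=1}^K\phi(\theta-z_k)\,\langle x_k,\theta-z_k\rangle.$$

The summands have supports with disjoint interiors. The gradient norm and Hessian operator norm of $\phi$ are bounded independently of $d$. So there is an absolute constant $\beta\in(0,1/16]$ for which $\|\nabla\psi_x\|\le1/2$ and $\|\nabla^2\psi_x\|_{\rm op}\le1$ everywhere. Set

$$\mathcal L_j(\theta)=\|\theta\|^2+\psi_{x_j}(\theta)\ \text{ for source }j,\qquad\mathcal L_k(\theta)=\|\theta-a_k\|^2\ \text{ for target }k.$$

All Hessians have eigenvalues in $[1,3]$, so Assumption 1 holds. We choose $K$, the points $a_k$ and the set $\mathcal C$ in one of two ways.

*(a) All targets are correct.* Take

$$K=\max\big\{1,\min\{\lfloor n/2\rfloor,\lfloor\nu^{d/(d+2)}\rfloor\}\big\},$$

and let $\mathcal C$ contain all clients. Translate the $z_k$ so that they sum to zero, which does not increase $\sum_k\|z_k\|^2$. If $K=1$, then $z_1=0$ and we put $a_1=0$. Otherwise put $a_k=z_k/(1-\lambda)$. In that case $\sum_k\|z_k\|^2\le K^{1+2/d}/16\le\nu/16$. Either way, $\sum_ka_k=0$ and $\sum_k\|a_k\|^2\le n/16$.

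*(b) One target is correct.* Take $K=\lfloor\min\{f/2,\nu^{d/2}\}\rfloor$, provided this is positive, and put

$$a_k=\frac{z_k}{1-\lambda+\lambda/(p+1)}.$$

Since $\|z_k\|^2\le K^{2/d}/16\le\nu/16$, we have $\|a_k\|^2\le n/16$. To analyze target $k$, let $\mathcal C$ consist of that target and the sources. The other targets are adversarial, but they follow the protocol with the losses above. The execution is therefore the same for every $k$.

Use whichever choice gives the larger $K$. Then $K\ge N/4$. In both cases, an adaptive adversary can still corrupt up to $f/2$ sources.

**The remaining assumptions.** A variance is at most the second moment about any point. Taking that point to be $2\theta$ and using $|\mathcal C|\ge n/2$, we get

$$\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\|\nabla\mathcal L_j(\theta)-\nabla\mathcal L_{\mathcal C}(\theta)\|^2\le\frac{4\cdot n/16}{|\mathcal C|}+\frac14\le1.$$

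This is Assumption 2. Every loss has gradient norm at most $\sqrt n$ at the origin. By strong convexity, every interpolated minimizer has norm at most $\sqrt n<R$, which gives Assumption 3.

**The reduction.** In both cases, target $k$ has the objective

$$\mathcal L_k^\lambda(\theta)=\|\theta-z_k\|^2+\frac{\lambda p}{|\mathcal C|}\,\psi_{\bar x}(\theta)+\text{constant}.$$

The function $\psi_{\bar x}$ is affine within distance $1/16$ of $z_k$. The point

$$\theta_k^*=z_k-\frac{\lambda p\beta}{2|\mathcal C|\sqrt d}\,\bar x_k$$

lies inside that region and is stationary, so it is the minimizer.

If target $k$ meets the guarantee of Definition 1, strong convexity gives $\|\theta_k-\theta_k^*\|\le\lambda\sqrt{2\varepsilon}$. Since $|\mathcal C|\le2p$, the estimate

$$\hat x_k=\frac{2|\mathcal C|\sqrt d}{\lambda p\beta}\,(z_k-\theta_k)$$

is then within $\alpha\sqrt d$ of $\bar x_k$, where $\alpha:=4\sqrt{2\varepsilon}/\beta$.

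An $\varepsilon$-accurate protocol thus solves the sign game with error $\alpha$ at the same cost. For $1/n\le\varepsilon\le c$ with $c$ small enough, we have $p^{-1/2}\le\alpha\le1/48$, so Proposition 2 applies.

- Part 1 gives $B=\Omega(Nd/\varepsilon)$.
- Against an adaptive adversary, Part 3 with $f'=f/2$ also gives $B=\Omega(Nf^2/(n\varepsilon))$.
- For deterministic protocols, Part 2 gives $B=\Omega(Nnd)$.

The first two bounds together give $B=\Omega(ND/\varepsilon)$. ∎

### C.6 Proof of Corollary 1 and of the Gradient Counts

**Randomized protocols.** If $d\ge\log_2n$, then $n^{2/(d+2)}\le4$, so $(1-\lambda)^2n/4\le N\le n$. Theorems 1 and 2 give the cost $\tilde\Theta(nD/\varepsilon)$.

For $d\ge2$ and $\nu\ge1$, we have $\nu^{d/2}\ge\nu\ge(1-\lambda)^2f$. Hence $N=\Theta(n^{d/(d+2)}+f)$ for fixed $\lambda$. This also holds when $\nu<1$, since $n$ is then bounded. Substituting $\varepsilon=\Theta(f/n)$ in the two theorems gives the second claim.

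**Deterministic protocols.** The lower bound is in Theorem 2. For the upper bound, we use a finite-precision form of the algorithm of Allouah et al. (2024a).

In place of steps 2 and 3 of Algorithm 1, every client writes its gradient at every posted point to precision $\tau/12$. Correct gradients have norm at most $2QR$, so this takes $\tilde O(n^2d)$ bits per iteration. Apply the selection rule of Appendix C.2 at each point, and let client $i$ use the result at $u_i$.

By Assumption 2, the inequality in (5) holds with $\Delta=4\sqrt{f/n}+\tau/12$. The error at each posted point is therefore at most $3\Delta\le\tau/2$, and the analysis of the optimization error in Appendix C.4 applies unchanged.

**Gradient evaluations.** In the static version of Proposition 1, only group members compute their vectors. A call therefore needs $O(\Lambda K(1+\sigma^2/\zeta^2))$ gradients. By (7), Algorithm 1 needs $\tilde O(Q^4(N/\varepsilon+n))$ in total.

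Conversely, consider the instances of Appendix C.5. The targets' losses are fixed. The value and gradient of a source's loss at a given point depend on at most one block $x_{jk}$, and the point determines $k$. So a method making $q$ evaluations can be simulated on the board, with public coins, using $qd$ bits. Part 1 of Proposition 2 then gives $q=\Omega(N/\varepsilon)$ for $1/n\le\varepsilon\le c$. ∎
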